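# Noisy And-Or Grammars: Inference without Composition Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic And-Or grammars (AOG) describe an unordered set of atomic patterns as the leaves of a random hierarchy. Computing the marginal probability of a data sample is NP-hard, and the known general algorithm is efficient only when the sample has polynomially many valid compositions. In this paper we show that noise can replace this sparsity assumption, even though it makes exponentially many compositions valid. Suppose that each terminal is observed through a channel whose likelihood ratios are at most $\kappa$. For every context-free AOG with finitely many parameter values and every sample of size $n$, we approximate the marginal probability to any relative error, and sample from the posterior over parses, in time $\exp(\tilde O(\sqrt{\kappa n}))$ times a polynomial. We also prove that this exponent is optimal under the randomized exponential time hypothesis, from constant $\kappa$ up to $\kappa=n$. Furthermore, if the nonterminals are perturbed as well, the same algorithm is a fully polynomial randomized approximation scheme for any fixed noise level, arity and number of channels. The results allow arbitrary recursion and arbitrary relations in the And-rules.

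## 1 Introduction

Stochastic And-Or grammars (AOG) carry constituency grammars over to data such as images [2] and events [3]. A data sample is a set of atomic patterns, and a parse must use each of them exactly once. On a string this requirement is harmless, because constituents are intervals. On a set it is an exact cover constraint. Tu [1] gave a domain-independent definition of stochastic context-free AOGs and proved that inference is NP-hard. He also gave a dynamic program that runs in polynomial time under the *composition sparsity assumption*, which says that a sample has only polynomially many valid compositions of each size.

This assumption does not survive noise. If a detector can report any pattern with some small probability, then every set of observations of a suitable size is a valid composition. For $n$ observations, the best general bound we know of in this situation is $2^n$ times a polynomial, by subset convolution [4]. It is therefore natural to ask whether anything other than sparsity makes inference with a general AOG tractable. We show that the noise itself does. We measure noise by the largest likelihood ratio $\kappa$ of the channel, so a smaller $\kappa$ means more noise.

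Our first contribution is *a tight bound for all AOGs with noisy terminals*. Approximate marginal inference takes time $\exp(\tilde O(\sqrt{\kappa n}))$ on worst-case grammars and samples, where $\tilde O$ hides logarithmic factors. Under the randomized exponential time hypothesis, no algorithm improves this exponent by more than logarithmic factors.

Our second contribution is *a polynomial-time approximation scheme for AOGs with noise at every node*. It rests on an inequality that compares the marginal probability with a convex relaxation in which each observation is used once only on average. After division by $e^n$, the relaxation is correct up to a polynomial factor. The most likely parse remains NP-hard to find for these grammars, so noise separates the two inference problems studied in [1].

## 2 Noisy And-Or Grammars

In the framework of [1], each instance of a node carries a parameter, such as a position. An And-rule restricts the parameters of its children by a relation and computes the parameter of its head by a function. An Or-rule selects a child with a given probability and leaves the parameter unchanged. We assume that parameters take finitely many values, and we write the grammar in the following expanded form.

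- A **state** is a terminal node or an Or-node together with a parameter value. There is also a start state $S$, which occurs on no right-hand side.
- A **production** $\pi: a\to(b_1,\dots,b_k)$ has a nonterminal head $a$ and a rational weight $w_\pi>0$. Either $k\ge2$, or $k=1$ and $b_1$ is terminal.
- A **derivation** $T$ is a finite ordered tree of productions that starts at $S$ and ends in terminal states. Its weight $w(T)$ is the product of the weights used.

Or-nodes and And-nodes can be made to alternate [1, Appendix C]. An Or-rule followed by an And-rule then gives one production for each tuple of parameter values that satisfies the relation. An Or-rule with a terminal child gives unary productions. The state $S$ receives a copy of each production of the start symbol. We do not require the weights to be normalized.

A *channel* gives a positive weight $W(b,a)$ to each input $b$ and output $a$. It is *$\kappa$-noisy* if $W(b,a)\le\kappa W(b',a)$ for all $b,b',a$. We consider two ways of adding channels to a grammar.

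- In a **$\kappa$-noisy AOG**, each leaf independently produces an observation through a common $\kappa$-noisy channel.
- In a **fully $\kappa$-noisy AOG**, in addition, the nonterminal states other than $S$ are divided into *sorts*, and each sort has a $\kappa$-noisy channel into itself. When a production outputs a nonterminal state $b$, the derivation continues from a state $a$ of the same sort, and $w(T)$ gains the factor $W(b,a)$. We count the terminal states as one more sort.

Let $X=\{x_1,\dots,x_n\}$ be a data sample, with $n\ge2$. A *parse* is a derivation together with a bijection between its leaves and $X$. For a derivation with leaf states $t_1,\dots,t_n$, let $W_T$ be the matrix with entries $W(t_i,x_j)$. The marginal probability of $X$ is the total weight of its parses,

$$L=\sum_{T\text{ with }n\text{ leaves}} w(T)\operatorname{per}W_T ,$$

where $\operatorname{per}$ denotes the permanent. The posterior gives each parse a probability proportional to its weight. With identity channels, $L$ is the marginal probability of [1]. We write $|G|$ for the bit length of the productions and channel tables, so $|G|\ge n$.

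Consider for example a grammar of line drawings whose parameters are positions in a periodic image. Let each Or-node be a sort. Suppose that a part is displaced uniformly within a window covering a fraction $\lambda$ of the image, except that with probability $\delta$ it is placed uniformly anywhere. This channel has $\kappa\le1+1/(\delta\lambda)$, whatever the resolution and the number of line segments. One can also put all nonterminal states in one sort. The noise may then change nodes as well as parameters, and there are two sorts however large the grammar is.

### 2.1 Related Models and Special Cases

A stochastic context-free grammar whose words are corrupted and then shuffled is a noisy AOG without parameters. Random displacement of parts is the basis of deformable part models [5], but their dynamic programs let two parts explain the same evidence. Exactly-once constraints have been handled by Lagrangian relaxation in machine translation [6]. Our algorithm uses a sum-product version of that idea.

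A noisy AOG with a single derivation is a permutation mixture. Han and Niles-Weed [7] bound the distance of such mixtures from product distributions, as well as the information they carry about their inputs. The marginal probability is then one permanent, which can be approximated by the algorithm of Jerrum, Sinclair and Vigoda [8]. We use that algorithm as a subroutine, along with matrix scaling and capacity [9, 10]. Barvinok [11] used scaling to estimate an expected permanent when counting contingency tables.

The closest counting results concern dense structures with weights of bounded ratio. Barvinok and Samorodnitsky [12] approximate the total weight of hypergraph perfect matchings within a polynomial factor. Yi [13] gives deterministic approximation schemes for dense permanents and hafnians. Dyer, Frieze and Jerrum [14] and Barvinok [15] compare Hamiltonian cycles with cycle covers, and our Lemma 5 adapts their switching arguments to branching structures. Each of these works treats a particular kind of structure. In an AOG the sum also ranges over latent states and over tree shapes described by the input.

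Subexponential algorithms based on conditioning, with matching lower bounds, are known for dense Markov random fields [16]. We are not aware of an earlier bound of this kind for grammars over unordered data.

### 2.2 Inference

Divide each column of each channel by its smallest entry. For a nonterminal output $a$, absorb this factor into the productions headed by $a$. For an observation, the division changes $L$ by a known factor. We may therefore assume that all channel entries lie in $[1,\kappa]$.

We relax the requirement that each observation be used once, and give $x_j$ a multiplier $e^{z_j}$. For $z\in\mathbb R^n$ and a nonempty class $\mathcal C$ of derivations with $n$ leaves, define

$$u_z(t)=\sum_j W(t,x_j)e^{z_j},\qquad U_{\mathcal C}(z)=e^{-\sum_j z_j}\sum_{T\in\mathcal C}w(T)\prod_{i}u_z(t_i).$$

Let $U^*_{\mathcal C}=\min_z U_{\mathcal C}(z)$. Let $Q_z$ be the distribution on $\mathcal C$ proportional to the summands, and let $P_T$ be the row-stochastic matrix with entries $W(t_i,x_j)e^{z_j}/u_z(t_i)$. Since $P_T$ is a row and column scaling of $W_T$, the contribution of $\mathcal C$ to $L$ is

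$$L_{\mathcal C}=U_{\mathcal C}(z)\;\mathbb E_{T\sim Q_z}\operatorname{per}P_T. \tag{1}$$

Call a partition of the derivations with $n$ leaves *admissible* if its classes can be listed in polynomial time per class and each $U_{\mathcal C}(z)$ is computed by an inside recursion of polynomial size. Such a recursion also gives gradients and samples from $Q_z$. Empty classes may be listed and are ignored. The partition has *defect at most $\Lambda$* if every nonempty class satisfies

$$L_{\mathcal C}\ge e^{-n-\Lambda}\,U^*_{\mathcal C}.$$

> **Algorithm 1** Marginal inference with a noisy AOG
>
> **Input:** a grammar, a sample $X$, an accuracy $\varepsilon\in(0,1)$, and an admissible partition of defect at most $\Lambda$
>
> **Output:** an estimate of $L$
>
> 1. For each class $\mathcal C$, find $z_{\mathcal C}$ with $U_{\mathcal C}(z_{\mathcal C})\le2U^*_{\mathcal C}$.
> 2. Set $U\leftarrow\sum_{\mathcal C}U_{\mathcal C}(z_{\mathcal C})$.
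> 3. Repeat $O(e^{\Lambda}(en)^\kappa/\varepsilon^2)$ times: draw $\mathcal C$ with probability $U_{\mathcal C}(z_{\mathcal C})/U$, draw $T$ from $Q_{z_{\mathcal C}}$, and estimate $\operatorname{per}P_T$ with relative error $\varepsilon/3$.
> 4. Return $U$ times the average of the estimates.

By *$\varepsilon$-approximate inference* we mean two tasks. The first is to estimate $L$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. The second is to sample a parse within total variation distance $\varepsilon$ of the posterior.

**Proposition 1.** *Given an admissible partition with $J$ classes and defect at most $\Lambda$, $\varepsilon$-approximate inference takes time $(J+e^\Lambda(en)^\kappa)\operatorname{poly}(|G|,1/\varepsilon)$. Moreover,*

$$\tfrac12e^{-\Lambda}\le e^nL/U\le(en)^\kappa$$

*whenever $L>0$.*

The proof is in Appendix A. It remains to find partitions with few classes and small defect.

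## 3 Complexity of Inference under Noise

### 3.1 Noise at the Terminals

We first make no assumption on the grammar.

**Theorem 1.** *For $\kappa$-noisy AOGs with $1\le\kappa\le n$, $\varepsilon$-approximate inference takes time*

$$\exp\!\Big(O\big(\sqrt{\kappa n\log|G|}\,\log^4 n\big)\Big)\operatorname{poly}(|G|,1/\varepsilon).$$

For grammars of polynomial size, this is subexponential whenever $\kappa=o(n/\log^9n)$.

The proof is in Appendix B. Fixing about $n/s$ productions of a derivation cuts it into independent blocks of about $s$ leaves. At the optimal multipliers, the random matrix $P_T$ has expected column sums one. The main step is an extension of the van der Waerden inequality to such matrices: the expected permanent is at least $e^{-n-\tilde O(\kappa s)}$. Balancing $n/s$ against $\kappa s$ gives the theorem.

This balance cannot be improved. The randomized exponential time hypothesis (ETH) says that, for some $\delta>0$, no bounded-error algorithm solves 3SAT on $N$ variables in time $O(2^{\delta N})$.

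**Theorem 2.** *Assume randomized ETH. There is a constant $c$ such that the following holds for every fixed $\alpha\in[0,1]$, with $\kappa=\max\{3,n^\alpha\}$. No randomized algorithm approximates $L$ within a factor of two for all $\kappa$-noisy AOGs in time*

$$\exp\!\big(\sqrt{\kappa n}/\log^cn\big)\operatorname{poly}(|G|).$$

*This holds even for non-recursive grammars of size polynomial in $n$ without parameters.*

The proof is in Appendix D.

### 3.2 Noise at Every Node

The hard grammars of Theorem 2 copy one choice into many leaves. Noise at the nonterminals interferes with this copying. The next theorem shows that no other obstacle to approximation remains.

**Theorem 3.** *Fix $\kappa$, $d$ and $k$. For fully $\kappa$-noisy AOGs with at most $d$ sorts and at most $k$ children per production, $\varepsilon$-approximate inference takes time $\operatorname{poly}(|G|,1/\varepsilon)$. If $L>0$, the deterministic first two steps of Algorithm 1 already give*

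$$\log L=\log U-n+O(\log n).$$

The states, productions and channels are part of the input, and $\kappa$ can be any constant.

In the proof (Appendix C), a class fixes only how many productions there are with each pattern of sorts. We draw these productions independently, with the frequencies they have in the relaxation, and sum over all ways of joining them. This sum is a product of permanents of nearly doubly stochastic matrices. Some joinings contain cycles, but we show that trees carry an inverse polynomial share of the weight.

Theorem 3 extends neither to exact computation nor to maximization (see Appendix D).

**Proposition 2.** *For fully $2$-noisy AOGs with $d=k=2$, computing $L$ exactly is #P-hard and finding a most likely parse is NP-hard.*

## 4 Conclusion

We have shown that composition sparsity is not needed for marginal inference in noisy And-Or grammars. With noise at the terminals, the optimal exponent is $\sqrt{\kappa n}$ up to logarithmic factors, assuming randomized ETH. With noise at every node, approximate inference takes polynomial time. One algorithm achieves both upper bounds. The bounds are stated in terms of the expanded grammar, so they are useful when parameter domains have moderate size. The degree of the polynomial in Theorem 3 grows with $\kappa$, and we do not know whether it must.

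## Appendix A Analysis of the Inference Algorithm

A *scaling* of a matrix multiplies its rows and columns by positive numbers. By Sinkhorn's theorem [17], a positive matrix can be scaled to have any prescribed positive row and column sums with equal totals. A *$\kappa$-matrix* is a scaling of a matrix with entries in $[1,\kappa]$. The *capacity* of a positive square matrix is

$$\operatorname{cap}A=\inf_z\; e^{-\sum_jz_j}\prod_i\sum_jA_{ij}e^{z_j}.$$

Scaling multiplies the capacity and the permanent by the same factor. A row-stochastic matrix has capacity at most one. A doubly stochastic matrix has capacity exactly one, by the AM–GM inequality.

The next lemma is a form of the van der Waerden and Bregman bounds (compare [11, 12]). We prove the upper bound by the method of [20].

**Lemma 1.** *Every $N\times N$ $\kappa$-matrix satisfies*

$$e^{-N}\operatorname{cap}A\le\operatorname{per}A\le e^{-N}(eN)^\kappa\operatorname{cap}A.$$

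*Proof.* We may assume that $A$ is doubly stochastic. Then $\operatorname{per}A\ge N!/N^N\ge e^{-N}$ by [18, 19].

Write $A_{ij}=B_{ij}y_j/\sum_lB_{il}y_l$ with $B_{ij}\in[1,\kappa]$. The column maximum $a_j=\max_iA_{ij}$ is at most $\kappa y_j/\sum_ly_l$. Hence $\sum_ja_j\le\kappa$. Also $1/N\le a_j\le1$.

Draw a bijection $\tau$ from columns to rows with probability $\prod_jA_{\tau(j)j}/\operatorname{per}A$. Given an order of the columns, let $R_j$ be the sum of $A_{\tau(l)j}$ over the columns $l$ that do not precede $j$. Then $\prod_jA_{\tau(j)j}/R_j$ is also a distribution on bijections: each column in turn picks an unused row with probability proportional to its entry. Nonnegativity of relative entropy gives

$$\log\operatorname{per}A\le\sum_j\mathbb E\log R_j.$$

Now order the columns by decreasing independent uniform labels. Given $\tau$ and the label $u$ of $j$, the mean of $R_j$ is $a+(1-a)u$, where $a=A_{\tau(j)j}\le a_j$. By Jensen's inequality,

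$$\mathbb E[\log R_j\mid\tau]\le\int_0^1\log(a+(1-a)u)\,du=-1+\frac{a\log(1/a)}{1-a}.$$

Since $a\log(1/a)\le1-a$, this is at most $-1+a\log(e/a)\le-1+a_j\log(eN)$. Summing over $j$ proves the upper bound. ∎

**Lemma 2.** *For every nonempty class $\mathcal C$, the function $\log U_{\mathcal C}$ is convex and has a minimizer $z^*\in[0,\log\kappa]^n$. Under $Q_{z^*}$, every column of $P_T$ has expected sum one.*

*Proof.* The function $U_{\mathcal C}$ is a positive combination of exponentials of linear forms, so its logarithm is convex. It is unchanged by adding a constant to all coordinates. Since $u_z(t)\ge e^{\max z}$, we have $\log U_{\mathcal C}(z)\ge\text{const}+\max z-\min z$. Hence a minimizer exists. Setting the $j$-th derivative to zero gives

$$1=\mathbb E\sum_i(P_T)_{ij}=e^{z_j^*}\,\mathbb E\sum_i\frac{W(t_i,x_j)}{u_{z^*}(t_i)}.$$

The last expectation varies with $j$ by a factor of at most $\kappa$. Thus $\max z^*-\min z^*\le\log\kappa$, and we shift $z^*$ into the box. ∎

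*Proof of Proposition 1.* The gradient of $\log U_{\mathcal C}$ has $\ell_1$-norm at most $2n$. By Lemma 2, projected gradient descent finds $z_{\mathcal C}$ in polynomially many steps. The same bound lets us round the multipliers $e^{z_j}$ to rationals of polynomial length.

Put $h=e^{-n}(en)^\kappa$. Each $P_T$ is a row-stochastic $\kappa$-matrix, so $\operatorname{per}P_T\le h$ by Lemma 1. By (1), the mean of $\operatorname{per}P_T$ in step 3 is $L/U$, and the defect bound gives $L/U\ge e^{-n-\Lambda}/2$. This proves the two inequalities. It also bounds the relative variance by $B=2e^\Lambda(en)^\kappa$, so $O(B/\varepsilon^2)$ draws suffice by Chebyshev's inequality.

The algorithm of [8] approximates the permanent of a nonnegative matrix, and approximately samples a bijection in proportion to its weight, in polynomial time. We amplify its success probability to cover all calls. To sample a parse, accept a drawn $T$ with probability equal to its estimated permanent divided by $2h$, capped at one, and then sample the bijection. After $O(B\log(2/\varepsilon))$ draws the output is within $O(\varepsilon)$ of the posterior. Rescaling $\varepsilon$ finishes the proof. ∎

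## Appendix B Noise at the Terminals

We assume $\kappa\le n$. By adding fresh states, we also assume that every production has two nonterminal children or one terminal child. A class has *blocks of size $s$* if the leaf positions can be divided into sets of at most $s$ positions whose contents are mutually independent under every $Q_z$.

### B.1 The Partition

**Lemma 3.** *For every integer $s\ge1$ there is an admissible partition with $|G|^{O(n/s+1)}$ classes, each having blocks of size $2s$.*

*Proof.* Mark the leaves at positions $1$, $n$ and the multiples of $s$. There are $m\le n/s+2$ marks. Call a production in a derivation *principal* if it directly generates a marked leaf or has marked leaves below both children. There are $2m-1$ principal productions, including the root.

The rest of the derivation consists of $2m-2$ possibly empty *contexts*. A context is a partial derivation with one hole, leading from a child of a principal production to the next principal production. Its leaves to the left of the hole are consecutive and unmarked, so there are fewer than $s$ of them. The same holds on the right.

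A class specifies the tree of principal productions and the two leaf counts of each context. There are at most $(2|G|n^2)^{2m}$ specifications. We list them and treat as empty those that give the wrong number of leaves or misplace the marks.

A remaining class is a Cartesian product of sets of contexts, each with a given top state, hole state and pair of leaf counts. The weight defining $Q_z$ factors over this product, so the contexts are independent. The total weight of each set is computed by the inside recursion indexed by these four items. The blocks are the contexts and the individual marked leaves. ∎

### B.2 A van der Waerden Inequality for Independent Blocks

**Lemma 4.** *If $\mathcal C$ has blocks of size $s$, then under $Q_{z^*}$,*

$$\mathbb E\operatorname{per}P_T\ge\exp\big(-n-O(\kappa s\log^4n)\big).$$

We use three published results.

- **Hobby–Rice theorem [21].** Given $D$ integrable functions on an interval, some $\pm1$-valued step function with at most $D$ jumps is orthogonal to all of them. We apply it repeatedly, as in necklace splitting [24].
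- **Matrix Bernstein inequality [22, Theorem 6.1.1].** Let $X_b$ be independent centered symmetric $n\times n$ matrices with $\|X_b\|\le\rho$ and $\|\sum_b\mathbb EX_b^2\|\le v$. Then $\mathbb E\|\sum_bX_b\|\le\sqrt{2v\log(2n)}+\frac\rho3\log(2n)$.
- **Talagrand's inequality [23, Theorem 1.1].** Let $Y=\sup_f\sum_bf_b(\xi_b)$ over a countable family, where the $\xi_b$ are independent. Suppose that every summand is centered and bounded in absolute value by $h$, and that every sum has variance at most $v$. Then $\Pr(Y\ge\mathbb EY+x)\le\exp\big(-x^2/(2v+4h\mathbb EY+3hx)\big)$ for $x>0$.

*Proof of Lemma 4.* Let $P_i$ be the $i$-th row of $P_T$, written as a column vector. Put $\nu_j=e^{z^*_j}/\sum_le^{z^*_l}$, so that $P_{ij}\le\kappa\nu_j$. Number the nonempty blocks $1,\dots,q$, where $q\le n$. Define

$$c_b=\sum_{i\in b}P_i,\qquad \Delta=\sum_bc_b-\mathbf 1,\qquad M=\mathbb E\sum_iP_iP_i^{\top}.$$

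We have $\|c_b\|_1\le s$ and $c_{bj}\le s\kappa\nu_j$. Lemma 2 gives $\mathbb E\Delta=0$. By independence,

$$\mathbb E\|\Delta\|_2^2\le\sum_{j,b}\mathbb Ec_{bj}^2\le\sum_js\kappa\nu_j=\kappa s. \tag{2}$$

The matrix $M$ is positive semidefinite and doubly stochastic, so it does not increase $\ell_1$- or $\ell_\infty$-norms. Its trace is at most $\sum_j\kappa\nu_j=\kappa$. Hence the span $V$ of its eigenvectors with eigenvalue above $1/2$ has dimension at most $2\kappa$. Put $p=\lceil3\log_2n\rceil$.

The plan is to make $\Delta$ small along $V$ and to show that its other components cost little capacity.

*Step 1: balancing along $V$.* We claim that

$$\Pr\big(\|M^p\Delta\|_1\le4\kappa sp+5\big)\ge e^{-\kappa p^2}. \tag{3}$$

Draw $2^p\ge n^3$ independent derivations, indexed by $\omega\in\{0,1\}^p$, with block vectors $c_b^\omega$. Let $\bar\Delta$ be the average of their vectors $\Delta$. Since $\|\Delta\|_2\le2n$, we have $\mathbb E\|\bar\Delta\|_1\le\sqrt n\cdot2n\cdot2^{-p/2}\le2$. Thus $\|\bar\Delta\|_1\le4$ with probability at least $1/2$. Suppose this happens.

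Identify block $b$ with the interval $[b-1,b)$. We choose right-continuous step functions $\phi_1,\dots,\phi_p:[0,q)\to\{0,1\}$ in turn. For $x$ in block $b$, let $\bar c_l(x)$ be the average of $c_b^\omega$ over all $\omega$ that begin with $\phi_1(x),\dots,\phi_l(x)$. Put

$$D_l=\int_0^q\bar c_l(x)\,dx-\mathbf 1,$$

so that $D_0=\bar\Delta$. We have $\bar c_l-\bar c_{l-1}=(2\phi_l-1)g_l$ for a vector-valued function $g_l$ that does not depend on $\phi_l$. Apply the Hobby–Rice theorem to the coordinates of the projection of $g_l$ on $V$. It gives a $\phi_l$ with at most $2\kappa$ jumps for which $D_l-D_{l-1}$ is orthogonal to $V$.

The vector $D_p-\bar\Delta$ is therefore orthogonal to $V$, and its norm is at most $2n$. Consequently,

$$\|M^pD_p\|_1\le\|\bar\Delta\|_1+\sqrt n\,2^{-p}\cdot2n\le5.$$

Form a derivation by taking block $b$ from the sample with index $(\phi_1(b-1),\dots,\phi_p(b-1))$. At most $2\kappa p$ blocks contain a jump. The vector $\Delta$ of this derivation is thus within $4\kappa sp$ of $D_p$ in $\ell_1$-norm, and the event in (3) holds for it.

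There are at most $(2n^{2\kappa})^p$ possible maps from blocks to sample indices in this construction. For each fixed map, the spliced derivation has distribution $Q_{z^*}$, because the blocks are independent. By the union bound, the probability in (3) is at least $\frac12(2n^{2\kappa})^{-p}\ge e^{-\kappa p^2}$.

*Step 2: two uniform estimates.* Define

$$A_b=\sum_{i\in b}\big(\operatorname{diag}P_i-P_iP_i^\top\big),\qquad \mathcal E_T(z)=\sum_bz^\top A_bz=\sum_i\operatorname{Var}_{P_i}(z).$$

The mean of $\mathcal E_T(z)$ is $\mathcal E(z)=z^\top(I-M)z$. Let $r=C\kappa sp^3$ for a large absolute constant $C$, and let

$$\mathcal Z=\{z:\|z\|_\infty\le1,\ \mathcal E(z)\le r\}.$$

Consider

$$Y_1=\sup_{z\in\mathcal Z}\big(\mathcal E(z)-\mathcal E_T(z)\big),\qquad Y_2=\sup_{z\in\mathcal Z}\langle\Delta,(I-M^p)z\rangle.$$

Both are suprema of sums of independent centered terms, one for each block. By continuity they can be taken over a countable subset of $\mathcal Z$.

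For $Y_1$, put $H=I-M+r\operatorname{diag}\nu$, so that $z^\top Hz\le2r$ on $\mathcal Z$. Put $B_b=H^{-1/2}A_bH^{-1/2}$ and $\rho=s\kappa/r=1/(Cp^3)$. Since $0\preceq A_b\preceq s\kappa\operatorname{diag}\nu$, we have $0\preceq B_b\preceq\rho I$. Also

$$\sum_b\mathbb EB_b^2\preceq\rho\sum_b\mathbb EB_b\preceq\rho I.$$

The matrix Bernstein inequality gives $\mathbb E\|\sum_b(B_b-\mathbb EB_b)\|\le C^{-1/2}$. Hence $\mathbb EY_1\le2r/\sqrt C$. For $z\in\mathcal Z$, each $z^\top A_bz$ lies in $[0,s]$, so the sum of their variances is at most $s\mathcal E(z)\le sr$.

For $Y_2$, put $z'=(I-M^p)z$ with $z\in\mathcal Z$. Then $\|z'\|_\infty\le2$. Since $(1-\mu^p)^2\le p(1-\mu)$ for $\mu\in[0,1]$, we also have $\|z'\|_2^2\le pr$. By (2),

$$\mathbb EY_2\le\sqrt{\kappa spr}\le r/\sqrt C.$$

The centered terms are bounded by $4s$. By the Cauchy–Schwarz inequality, the sum of their variances is at most

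$$\sum_b\mathbb E\langle c_b,z'\rangle^2\le s\sum_{b,j}\mathbb Ec_{bj}\,(z'_j)^2\le spr.$$

For large $C$, both means are at most $r/200$. Talagrand's inequality then gives, with an absolute constant $c_0>0$,

$$\Pr(Y_i>r/100)\le e^{-c_0r/(sp)}=e^{-c_0C\kappa p^2}\le\tfrac14e^{-\kappa p^2}\qquad(i=1,2).$$

Together with (3), this shows that with probability at least $\frac12e^{-\kappa p^2}$,

$$Y_1\le r/100,\qquad Y_2\le r/100,\qquad\|M^p\Delta\|_1\le r/100. \tag{4}$$

*Step 3: bounding the capacity.* Fix $T$ satisfying (4), and let

$$F(z)=\sum_i\log\sum_jP_{ij}e^{z_j}-\sum_jz_j.$$

This function is convex, $F(0)=0$, and $\min F=\log\operatorname{cap}P_T$.

If $\|z\|_\infty\le1$ and $0\le\theta\le1$, tilting $P_i$ by $e^{\theta z}$ multiplies each probability by at least $e^{-2}$. The variance of $z$ under the tilted distribution is therefore at least $e^{-2}\operatorname{Var}_{P_i}(z)$. Taylor's theorem gives

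$$F(z)\ge\langle\Delta,z\rangle+\mathcal E_T(z)/15.$$

Since $\mathcal Z$ is symmetric, (4) implies $|\langle\Delta,z\rangle|\le Y_2+\|M^p\Delta\|_1\le r/50$ on $\mathcal Z$. Hence $F\ge-r/50$ on $\mathcal Z$. At points of $\mathcal Z$ with $\mathcal E(z)=r$ we have $\mathcal E_T(z)\ge0.99r$, so $F(z)>0$ there.

By Lemma 2 applied to $\mathcal C$ and to $\{T\}$, the function $F$ has a minimizer $z^\circ$ with $\|z^\circ\|_\infty\le\log\kappa$. Put $K=1+\log\kappa$. By convexity, $F\le0$ on the segment from $0$ to $z^\circ/K$. This segment lies in the cube $\|z\|_\infty\le1$ and so cannot meet the surface $\mathcal E=r$. Thus $z^\circ/K\in\mathcal Z$, and convexity gives

$$\log\operatorname{cap}P_T=F(z^\circ)\ge KF(z^\circ/K)\ge-Kr/50.$$

By Lemma 1, $\mathbb E\operatorname{per}P_T\ge\frac12\exp(-n-\kappa p^2-Kr/50)$. Since $\kappa\le n$, the lemma follows. ∎

*Proof of Theorem 1.* Use the partition of Lemma 3 with $s=\lceil\sqrt{n\log_2|G|/\kappa}\,\rceil$. The logarithm of the number of classes is $O(\sqrt{\kappa n\log|G|}+\log|G|)$. By (1) and Lemma 4, the defect is $O(\sqrt{\kappa n\log|G|}\log^4n)$. Finally, $\kappa\le\sqrt{\kappa n}$, which bounds the factor $(en)^\kappa$. Apply Proposition 1. ∎

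## Appendix C Noise at Every Node

The *signature* of a production lists the sorts of its head and of its children in order, with a special symbol for the head $S$. There are $R\le kd^{k+1}$ signatures. A class fixes the number $m_\rho$ of productions of each signature $\rho$.

A derivation with $n$ leaves has fewer than $2n$ productions, so there are at most $(2n)^R$ classes. The inside recursion indexed by a state and a vector of counts has polynomial size, so the partition is admissible. Fix a nonempty class $\mathcal C$. We ignore sorts and signatures that do not occur in it.

### C.1 From Trees to Permanents

Create $m_\rho$ labeled vertices for each signature $\rho$. Each has one *output port* per child and one *input port* for its head, with the sorts given by $\rho$. The exception is the unique vertex headed by $S$, called the root, which has no input port. Each observation is a further vertex, with one input port of the terminal sort and no output ports. Since $\mathcal C$ is nonempty, each sort $\sigma$ has the same number $N_\sigma$ of input and output ports.

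A *wiring* is a sort-preserving bijection from output ports to input ports. It has at most $3n$ wires, which we regard as directed edges. Every vertex other than the root has exactly one parent. Hence the directed cycles of a wiring are disjoint, and an acyclic wiring is a tree. An acyclic wiring exists because $\mathcal C$ is nonempty.

An *assignment* gives each non-observation vertex $v$ a production $\pi_v$ of its signature. This places a state or an observation at each port. A wire from $b$ to $a$ has weight $W(b,a)$, and the weight of a wiring is the product over its wires. Each parse has $\prod_\rho m_\rho!$ labelings, so

$$L_{\mathcal C}=\frac1{\prod_\rho m_\rho!}\sum_{\text{assignments}}\ \prod_vw_{\pi_v}\sum_{\text{acyclic wirings}}\ \prod_{\text{wires}}W(b,a). \tag{5}$$

If cycles were allowed, the inner sum would be $\prod_\sigma\operatorname{per}W_\sigma$, where $W_\sigma$ is the $N_\sigma\times N_\sigma$ matrix of wire weights of sort $\sigma$.

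**Lemma 5.** *For every assignment, the acyclic wirings carry at least a fraction $n^{-O(d^2\kappa^2)}$ of the weight of all wirings.*

*Proof.* Let $Z_c$ be the total weight of wirings with $c$ cycles. A *switch* exchanges the endpoints of two wires of the same sort. It changes the weight by a factor of at most $\kappa^2$, and it creates at most two new cycles.

*Many cycles.* Let $c\ge2d$. In a wiring with $c$ cycles, let $h_\sigma$ be the number of cycles containing a wire of sort $\sigma$. Since $\sum_\sigma h_\sigma\ge c$, convexity gives $\sum_\sigma\binom{h_\sigma}2\ge c^2/(4d)$.

Switching $\sigma$-wires on two different cycles merges those cycles. If the cycles have $l$ and $l'$ wires of sort $\sigma$, give the switch mass $1/(ll')$. The total mass leaving the wiring is then $\sum_\sigma\binom{h_\sigma}2$.

Conversely, consider a wiring with $c-1$ cycles, and one of its cycles with $t$ wires of sort $\sigma$. The $\sigma$-switches that produce this cycle have total mass

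$$\frac t2\sum_{l=1}^{t-1}\frac1{l(t-l)}=\sum_{l=1}^{t-1}\frac1l\le H:=1+\log(3n).$$

So the mass entering the wiring is at most $dcH$. Double counting gives $Z_c\le(4d^2\kappa^2H/c)Z_{c-1}$. It follows that

$$\sum_{c\ge2d-1}Z_c\le e^{4d^2\kappa^2H}Z_{2d-1}. \tag{6}$$

*Few cycles.* Call a partial wiring a *stem* if it forms a tree containing the root and its vertices include an output port of every sort. An acyclic wiring is a stem. Take a stem with the fewest vertices, and for each sort mark one vertex with an output port of that sort.

By minimality, every leaf of the stem is marked. Hence only $O(d)$ vertices are marked, branching or the root. The remaining vertices form $O(d)$ chains. Two vertices on one chain cannot have the same input sort, since we could attach the lower one in place of the upper one and obtain a smaller stem. The stem therefore has $O(d^2)$ vertices.

Now take any wiring with fewer than $2d$ cycles. Install the wires of the stem by at most one switch each. Installed wires are never disturbed, because they use distinct ports. There are now $O(d^2)$ cycles, and a wire of every sort is reachable from the root.

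Switch a wire on a cycle with a reachable wire of the same sort. This opens the cycle, creates no new cycle, and keeps all previously reachable vertices reachable. Repeating this gives an acyclic wiring after $O(d^2)$ switches in total.

Each acyclic wiring is within that many switches of at most $n^{O(d^2)}$ wirings. Thus $\sum_{c<2d}Z_c\le(\kappa n)^{O(d^2)}Z_0$. Together with (6), this proves the lemma. ∎

### C.2 Nearly Doubly Stochastic Matrices

Every $\kappa$-matrix $K$ satisfies $K_{ba}K_{b'a'}\le\kappa^2K_{ba'}K_{b'a}$. Suppose that $K\beta=\mathbf 1$ and $K^\top\alpha=\mathbf 1$, where $\alpha$ and $\beta$ are positive vectors with sum $N$. Multiply this inequality by $\alpha_{b'}\beta_{a'}$ and sum over $b'$ and $a'$. Doing the same with the two products interchanged, we obtain

$$\frac1{\kappa^2N}\le K_{ba}\le\frac{\kappa^2}N. \tag{7}$$

In particular, (7) holds for every doubly stochastic $N\times N$ $\kappa$-matrix. The following strong convexity argument is of the kind used for entropic optimal transport in [25].

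**Lemma 6.** *Let $A$ be an $N\times N$ $\kappa$-matrix whose entries satisfy (7), with row sums $1+r_i$ and column sums $1+c_j$. Then*

$$\log\operatorname{per}A\ge-N+\sum_ir_i-\frac{\kappa^6}2\big(\|r\|_2^2+\|c\|_2^2\big).$$

*Proof.* Choose $u,v$ such that the matrix $(A_{ij}e^{u_i+v_j})$ is doubly stochastic and $\sum u_i=\sum v_j$. Then $\log\operatorname{cap}A=-\sum u_i-\sum v_j$.

Both matrices satisfy (7), so $u_i+v_j\ge-4\log\kappa$. On this range, $e^x\ge1+x+x^2/(2\kappa^4)$. The normalization of $u$ and $v$ gives $\sum_{ij}(u_i+v_j)^2\ge N(\|u\|_2^2+\|v\|_2^2)$. Substituting these bounds into $N=\sum_{ij}A_{ij}e^{u_i+v_j}$ yields

$$-\sum_i u_i-\sum_j v_j\ge\sum_ir_i+\langle r,u\rangle+\langle c,v\rangle+\frac{\|u\|_2^2+\|v\|_2^2}{2\kappa^6}.$$

Complete the squares and apply Lemma 1. ∎

### C.3 Proof of Theorem 3

We bound $U^*_{\mathcal C}$ from above and $L_{\mathcal C}$ from below in terms of the same quantity $\Phi$.

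*The upper bound.* Draw $T$ from $Q_{z^*}$. Let each leaf $i$ independently choose an observation $x_{j(i)}$ according to its row of $P_T$, with repetitions allowed. The outcome $\omega$ has probability

$$Q(\omega)=\frac{\operatorname{wt}(\omega)}{U^*_{\mathcal C}}\exp\Big(\sum_iz^*_{j(i)}-\sum_jz^*_j\Big),$$

where $\operatorname{wt}(\omega)$ is the product of all production and channel weights. By Lemma 2, the exponent has mean zero.

Let $\mu_\pi$ be the expected number of uses of production $\pi$. Let $\gamma_{ba}$ be the expected number of channel transitions from $b$ to $a$, including those at the leaves. Put $\alpha_b=\sum_a\gamma_{ba}$ and $\beta_a=\sum_b\gamma_{ba}$, and put $\beta_S=1$. For a nonterminal $a$, the number $\beta_a$ is the sum of $\mu_\pi$ over productions headed by $a$. For an observation it equals one. Indices with value zero are omitted below.

Consider the branching process that chooses $\pi$ at its head $a$ with probability $\mu_\pi/\beta_a$, and moves from $b$ to $a$ with probability $\gamma_{ba}/\alpha_b$. Let $Q'(\omega)$ be the probability it gives to $\omega$. Since $\sum_\omega Q'(\omega)\le1$, we have $\mathbb E_Q\log(Q/Q')\ge0$. Expanding this inequality gives

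$$\log U^*_{\mathcal C}\le\sum_\pi\mu_\pi\log\frac{w_\pi}{\mu_\pi}+\sum_{b,a}\gamma_{ba}\log\frac{W(b,a)\alpha_b\beta_a}{\gamma_{ba}}.$$

Within sort $\sigma$, both $\alpha$ and $\beta$ have sum $N_\sigma$. By Sinkhorn's theorem there are numbers $f_b,g_a$ such that

$$K_{ba}=W(b,a)e^{-f_b-g_a}$$

satisfies $K\beta=\mathbf 1$ and $K^\top\alpha=\mathbf 1$ within each sort. The arrays $\gamma_{ba}$ and $K_{ba}\alpha_b\beta_a$ have the same total, so $\sum\gamma_{ba}\log(K_{ba}\alpha_b\beta_a/\gamma_{ba})\le0$. Therefore

$$\log U^*_{\mathcal C}\le\Phi:=\sum_\pi\mu_\pi\log\frac{w_\pi}{\mu_\pi}+\sum_b\alpha_bf_b+\sum_{a\ne S}\beta_ag_a. \tag{8}$$

*The lower bound.* Draw an assignment by letting each vertex of signature $\rho$ independently choose $\pi$ with probability $\mu_\pi/m_\rho$. The expected number of output ports carrying $b$ is $\alpha_b$, and the expected number of input ports carrying $a$ is $\beta_a$.

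Let $K_\sigma$ be the matrix $W_\sigma$ with each entry $W(b,a)$ replaced by $K_{ba}$. Apply Lemma 5 and Jensen's inequality to (5), and take the factors $e^{f_b}$ and $e^{g_a}$ out of the permanents. This gives

$$\log L_{\mathcal C}\ge\Phi+\sum_\rho\log\frac{m_\rho^{m_\rho}}{m_\rho!}+\sum_\sigma\mathbb E\log\operatorname{per}K_\sigma-O(d^2\kappa^2\log n). \tag{9}$$

Fix a sort and write $N=N_\sigma$. The entries of $K_\sigma$ satisfy (7). Consider one row or column, and condition on the production at the vertex $v$ that owns its port. Its sum consists of independent contributions from at most $N$ vertices, each in $[0,k\kappa^2/N]$. If the contribution of $v$ were replaced by that of an independent copy of $v$, the mean would be exactly one, because $K\beta=\mathbf 1$ and $K^\top\alpha=\mathbf 1$.

The deviation of the sum from one therefore has mean at most $k\kappa^2/N$ in absolute value, and second moment at most $2k^2\kappa^4/N$. Lemma 6 gives

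$$\mathbb E\log\operatorname{per}K_\sigma\ge-N_\sigma-3k^2\kappa^{10}.$$

Finally, $\log(m^m/m!)\ge m-\log(em)$, and counting input ports gives $\sum_\rho m_\rho=1+\sum_\sigma N_\sigma-n$. Substituting these facts and (8) into (9), we obtain

$$\log L_{\mathcal C}\ge\log U^*_{\mathcal C}-n-O\big((d^2\kappa^2+R)\log n+dk^2\kappa^{10}\big).$$

For fixed $\kappa,d,k$, the defect is $O(\log n)$ and the number of classes is polynomial. Both claims follow from Proposition 1. ∎

## Appendix D Hardness of Inference

*Proof of Theorem 2.* The sparsification lemma [26] and the quasilinear PCP theorem [27] have the following consequence under randomized ETH. There are constants $\eta,c_1>0$ such that no randomized algorithm running in time $\exp(m/\log^{c_1}m)$ distinguishes two kinds of 3CNF formulas with $m$ literal occurrences: satisfiable formulas, and formulas in which every assignment violates at least a fraction $\eta$ of the clauses. We reduce from this problem.

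Let $\lambda=\Theta(\log m)$ be a power of two, with a sufficiently large implied constant. Let $h<2m$ be a power of two, to be chosen later. Put

$$g=\lceil m/h\rceil,\qquad s=\lambda h,\qquad D=2hs,\qquad n=gD.$$

Then $g\le m\le gh\le3m$ and $m\le n\le12\lambda m^2$. Let $H_1,\dots,H_h\in\{\pm1\}^D$ be distinct nonconstant rows of the Sylvester–Hadamard matrix. They are orthogonal, and each has sum zero.

*The grammar.* A *slot* is a pair $(i,l)\in[g]\times[h]$. It has two terminals, $(i,l,+)$ and $(i,l,-)$. Give each literal occurrence its own slot. The start rule has the following children.

- There is one Or-node per variable, which chooses a truth value uniformly. For each occurrence of the variable, it generates $s$ copies of that slot's terminal, with sign $+$ for true and $-$ for false.
- There is one Or-node per clause, which chooses uniformly among the satisfying assignments of the clause. For each literal in the clause, it generates $s$ copies of that slot's terminal, with sign $-$ if the variable is set to true and $+$ otherwise.
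- There are $s$ copies of both terminals of each unused slot.

Every derivation has $2s$ leaves per slot, hence $n$ leaves, and has probability at least $14^{-m}$. Let $\sigma_{il}\in\{0,\pm2\}$ be the sum of the two signs in slot $(i,l)$. It is nonzero exactly when the variable and the clause disagree. Let $v$ be the number of such slots.

*The channel.* The sample is $X=[g]\times[D]$. Put $Z=(3g-1)D$ and

$$W\big((i,l,\pm),(i',j)\big)=\frac1Z\begin{cases}g\,(2\pm H_l(j))&\text{if }i=i',\\1&\text{otherwise.}\end{cases}$$

The rows sum to one, and the channel is $3g$-noisy. The column sums of $W_T$ are

$$c_{ij}=1+\frac{gs}Z\sum_l\sigma_{il}H_l(j)\in\big[\tfrac12,\tfrac32\big].$$

By orthogonality,

$$\sum_{i,j}(c_{ij}-1)^2=4vD(gs/Z)^2\ge2\lambda v/9.$$

Since $\log(1+x)\le x-x^2/6$ for $|x|\le1/2$ and the column sums total $n$, we get $\prod c_{ij}\le e^{-\lambda v/27}$. In the definition of capacity, take the multipliers to be the reciprocals of the column sums. The AM–GM inequality then gives $\operatorname{cap}W_T\le\prod c_{ij}$.

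*The gap.* If the formula is satisfiable, some derivation has $v=0$. Its matrix is doubly stochastic, so $L\ge14^{-m}e^{-n}$. In the other case, every derivation has $v\ge\eta m/3$, and Lemma 1 gives

$$L\le e^{-n}(en)^{3m}e^{-\lambda\eta m/81}.$$

For our choice of $\lambda$, the first bound exceeds the second by a factor of at least $2^m$.

*The parameters.* Choose the smallest power of two $h$ for which $3g\le\kappa=\max\{3,n^\alpha\}$. Such an $h<2m$ exists, because $g=1$ once $h\ge m$.

If $h=1$, then $\kappa\le n=2\lambda g$. Otherwise $h/2$ fails the condition. Halving $h$ at most doubles $g$ and divides $n$ by at most four, so $\kappa\le24g$. In both cases,

$$\sqrt{\kappa n}=O(\lambda gh)=O(m\log m).$$

An algorithm as in the theorem, with $c=c_1+2$, would therefore distinguish the two kinds of formulas in time $\exp(o(m/\log^{c_1}m))$. This contradicts randomized ETH. ∎

*Proof of Proposition 2.* Take a noise-free AOG without parameters, in the binary form of Appendix B, and a sample of $n$ distinct terminals. Give all productions weight one, and put all nonterminal states other than $S$ in one sort. Let both channels give weight $y\in[1,2]$ to leaving the input unchanged and weight one to every other output.

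Every parse has $3n-2$ channel transitions. Hence $L$ is a polynomial in $y$ of degree at most $3n-2$, and the coefficient of $y^{3n-2}$ is the number of noise-free parses. Exact values of $L$ at $3n-1$ rational points determine this number. It includes the permanent of a 0/1 matrix $A$: let the start symbol generate $O_1,\dots,O_n$, and let $O_i$ generate terminal $j$ whenever $A_{ij}=1$. Thus computing $L$ is #P-hard [28].

For $y=2$, a most likely parse has weight $2^{3n-2}$ exactly when a noise-free parse exists. Deciding whether one exists is NP-hard by the reduction in [1, Appendix B]. ∎
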